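\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath}
\usepackage{latexsym,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}[section]
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\numberwithin{equation}{section}

\begin{document}

\baselineskip=17pt

\title[Limit values of queueing games]
{Limit Values of Continuous-time Zero-Sum Queueing Games with Stopping and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the long-run behaviour of zero-sum games with stopping and control on a single queue. The action sets are finite. The game is arbitrary on a finite set of states, beyond which it is a birth-death chain with rates depending only on the actions. The pay-off rates, including those paid after stopping, converge as the queue grows. With no stability or irreducibility hypothesis, we prove that the normalized discounted values and the finite-horizon average values both converge. The two limits agree when the actions enter additively, but not in general: for an M/M/1 queue with one contested state they are $1/2$ and $\sqrt{\pi}/(2+\sqrt{\pi})$. For queues with finitely many phases, eventually level-independent data and no stopping, we obtain a uniform value under an irreducibility condition, again without stability. Without that condition the discounted values can fail to converge, even with a single controller.
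\end{abstract}

\maketitle

\section{INTRODUCTION}
In this article we ask whether a zero-sum game played on a queue has a long-run value. We work in the model of Pal and Saha \cite{PS}, in which two players control the rates of a continuous-time Markov chain and either of them may end the game. They solved the discounted game, with controlled queues as the intended application. We take finite action sets, birth and death rates that are eventually independent of the queue length, and pay-off rates that converge as the queue grows. Nothing is assumed about recurrence: rates may vanish, and the queue may be stable, null recurrent or transient according to the strategies used. Our main result, Theorem \ref{main}, is that the normalized discounted value converges as the discount vanishes, and that the finite-horizon average value converges as the horizon grows. The two limits coincide if the actions enter additively. In general they differ, so that there need not be a uniform value. We also treat queues with finitely many phases and no stopping. There an irreducibility condition yields a uniform value (Theorem \ref{phases}), while without it even the discounted limit may fail to exist.

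For games with stopping and control under a fixed discount or a fixed horizon, see \cite{GR, PS, Av, GZ}. With finitely many states and actions, Bewley and Kohlberg \cite{BK} proved that discounted and finite-horizon values converge to a common limit, and Mertens and Neyman \cite{MN} proved that this limit is a uniform value. These results extend to definable games on finitely many states \cite{BGV}. They fail for general compact action sets \cite{Vi} and for general countable state spaces \cite{Zi, SV}. Average pay-off games on countable state spaces, queueing games among them, have been solved under recurrence conditions or assumed bounds on the relative discounted values; see \cite{Se, AHS, GH}. Termination objectives in turn-based one-counter games are studied in \cite{BBEK}. Discounted and finite-horizon limits agree when the convergence is uniform in the initial state, and examples show that they can differ otherwise \cite{LS, Zi2}.

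The result closest to our main theorem is that of \cite{BK}, whose proof rests on the value being a semialgebraic function of the discount. That argument is not available for infinitely many equations. The convergence here is also not uniform in the state, so neither limit can be deduced from the other by the Tauberian theorem of \cite{Zi2}. We apply the argument of \cite{BK} only to a finite part of the state space, with a trial value imposed where the queue begins. We then show that the resulting function can always be continued along the queue, either as an approximate supersolution or as an approximate subsolution of the dynamic programming inequalities. Bounding limit values by such functions is in the spirit of \cite{RS}; the continuation is the new step. Unlike \cite{PS}, we do not allow unbounded rates or general compact action sets.

Section 2 describes the game, and section 3 proves the existence of the two limits. Section 4 deals with queues with phases. Section 5 contains the examples, including the two counterexamples.

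\section{Game Formulation}
Following \cite{PS}, the data of the game are $\{S,U,V,q,r,\psi_1,\psi_2\}$. Here $S=\{0,1,2,\dots\}$ is the state space, $U$ is the action set of the minimizing player $I$, and $V$ is that of the maximizing player $II$. The transition rates satisfy $q(j|i,a,b)\geq0$ for $j\neq i$ and $\sum_j q(j|i,a,b)=0$. The reward rate $r(i,a,b)$ and the stopping pay-offs $\psi_1(i)$, $\psi_2(i)$ are real numbers.

\noindent {\bf Assumption (A1):} The sets $U$ and $V$ are finite, $-q(i|i,a,b)\leq\Lambda$ for some constant $\Lambda>0$, the functions $r,\psi_1,\psi_2$ are bounded, and $\psi_2\leq\psi_1$.

\noindent {\bf Assumption (A2):} There is an integer $N\geq1$ such that

\noindent {\bf (i)} $q(j|i,a,b)=0$ whenever $i<N<j$;

\noindent {\bf (ii)} from a state $i\geq N$ the only jumps are to $i+1$, at a rate $\lambda(a,b)\geq0$, and to $i-1$, at a rate $\mu(a,b)\geq0$;

\noindent {\bf (iii)} $r(i,a,b)$, $\psi_1(i)$ and $\psi_2(i)$ converge as $i\to\infty$.

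Thus the states below $N$ may carry any finite stochastic game. Note that \textbf{(A2)} remains true if $N$ is increased. We call the game \emph{additive} if each $q(j|i,a,b)$ and each $r(i,a,b)$ is the sum of a function of $a$ and a function of $b$. This includes games in which only one player acts at each state.

Let $X_t$ be the state process. A strategy of player $I$ is a pair $(\Phi,\Theta^1)$, where the control $\Phi$ is a $\mathcal P(U)$-valued predictable process and $\Theta^1\in[0,\infty]$ is a stopping time, both for the natural filtration of $X$. A control is stationary if $\Phi_t$ is a function of $X_{t-}$. Strategies $(\Psi,\Theta^2)$ of player $II$ are defined likewise, and $q$ and $r$ are extended bilinearly to mixed actions. Player $II$ is paid at the rate
\[
R_t=\begin{cases}
r(X_t,\Phi_t,\Psi_t)&\mbox{if } t<\Theta^1\wedge\Theta^2,\\
\psi_1(X_{\Theta^1})&\mbox{if } \Theta^1\leq t \mbox{ and } \Theta^1<\Theta^2,\\
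\psi_2(X_{\Theta^2})&\mbox{if } \Theta^2\leq t \mbox{ and } \Theta^2\leq\Theta^1.
\end{cases}
\]
For a time scale $s>0$ and an initial state $i$ we consider the two criteria
\[
J_0^s=E_i\Big[\frac1s\int_0^\infty e^{-t/s}R_t\,dt\Big],\qquad
J_1^s=E_i\Big[\frac1s\int_0^sR_t\,dt\Big].
\]
Their values are denoted by $v_0(s,i)$ and $v_1(s,i)$; they exist by Proposition \ref{verif}. With $\alpha=1/s$, the criterion $J_0^s$ is $\alpha$ times that of \cite{PS} with terminal pay-offs $\psi_1/\alpha$ and $\psi_2/\alpha$. We pay the stopping pay-offs as rates because a fixed lump sum disappears in the normalization. A game without stopping is obtained by taking constants $\psi_2\leq\inf r$ and $\psi_1\geq\sup r$.

A number $x$ is the \emph{uniform value} at $i$ if, for every $\eps>0$, each player has a strategy that guarantees $x$ up to $\eps$ in $J_1^s$ for all large $s$. Since
\[
J_0^s=\int_0^\infty s^{-2}Te^{-T/s}J_1^T\,dT,
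\]
both $v_0(s,i)$ and $v_1(s,i)$ then converge to $x$.

\section{Existence of Limit Values}
For a function $f$ on $S$ put
\[
\cH(i,f)=\val\Big[r(i,a,b)+\sum_{j\in S}q(j|i,a,b)f(j)\Big],
\]
where $\val$ is the value in mixed actions of the matrix game indexed by $(a,b)$. Adding a constant to $f$ does not change $\cH(i,f)$, and $\cH(i,f)$ is non-decreasing in $f(j)$ for $j\neq i$.

We treat the two criteria together by means of the index $\kappa\in\{0,1\}$. Let $\phi:[s_0,\infty)\times S\to\mathbb R$ be bounded and, for each state, locally Lipschitz in $s$. Write
\[
\cD_\kappa\phi=\phi+\kappa s\,\partial_s\phi .
\]
We call $\phi$ an \emph{$\eps$-supersolution} if, for all $i$ and all $s\geq s_0$ (almost all if $\kappa=1$),
\begin{equation}\label{super}
\phi\geq\psi_2-\eps,\quad\mbox{and}\quad \cD_\kappa\phi\geq\cH(i,s\phi(s,\cdot))-\eps\ \mbox{ wherever }\phi<\psi_1 .
\end{equation}
We call it an \emph{$\eps$-subsolution} if, in the same sense,
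\begin{equation}\label{sub}
\phi\leq\psi_1+\eps,\quad\mbox{and}\quad \cD_\kappa\phi\leq\cH(i,s\phi(s,\cdot))+\eps\ \mbox{ wherever }\phi>\psi_2 .
\end{equation}
For $\kappa=\eps=0$, these are together the dynamic programming inequalities of \cite{PS}. We begin with a standard verification result.

\begin{prop}\label{verif}
Under \textbf{(A1)} the values $v_0$ and $v_1$ exist, and $v_0(s,\cdot)$ is the unique bounded function satisfying \eqref{super} and \eqref{sub} with $\kappa=\eps=0$. If $\phi$ is an $\eps$-supersolution, then $v_\kappa\leq\phi+\eps+O(1/s)$. If $\phi$ is an $\eps$-subsolution, then $v_\kappa\geq\phi-\eps-O(1/s)$.
\end{prop}
\begin{proof}
Fix $s\geq s_0$ and let $s_t=s-\kappa t$. The total weight that the criterion gives to the times after $t$ is $\omega_t=e^{-t/s}$ if $\kappa=0$, and $\omega_t=1-t/s$ if $\kappa=1$. In both cases $-\omega_t'=\omega_t/s_t$.

Let $\phi$ satisfy \eqref{super}. Let player $I$ use at time $t$ an optimal mixed action in the matrix game defining $\cH(X_{t-},s_t\phi(s_t,\cdot))$, and stop as soon as $\phi(s_t,X_t)\geq\psi_1(X_t)$. Whatever player $II$ does, before $\Theta=\Theta^1\wedge\Theta^2$ the process $\omega_t\phi(s_t,X_t)$ has drift
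\[
\frac{\omega_t}{s_t}\Big[-\cD_\kappa\phi(s_t,X_t)+s_t\sum_jq(j|X_t,\Phi_t,\Psi_t)\phi(s_t,j)\Big]\leq\frac{\omega_t}{s_t}(\eps-R_t).
\]
The pay-off collected after $\Theta$ is at most $\omega_\Theta(\phi(s_\Theta,X_\Theta)+\eps)$. By Dynkin's formula $J_\kappa^s\leq\phi(s,i)+\eps$, except that for $\kappa=1$ we end the computation at time $s-s_0$, at a cost $O(s_0/s)$. This bounds the upper value. In the same way \eqref{sub} bounds the lower value.

It remains to find functions satisfying both conditions with $\eps=0$. For $\kappa=0$ take the fixed point of the sup-norm contraction
\[
\phi\mapsto\min\Big\{\max\Big\{\frac{\cH(\cdot,s\phi)+s\Lambda\phi}{1+s\Lambda};\psi_2\Big\};\psi_1\Big\}.
\]
For $\kappa=1$ we use reflection in a moving interval \cite{Mo, KP}. Given a Lipschitz function $y$ with $y(0)=0$, there is a unique Lipschitz $z$ with $t\psi_2(i)\leq z(t)\leq t\psi_1(i)$ such that $z'\geq y'$ a.e.\ on $\{z<t\psi_1(i)\}$ and $z'\leq y'$ a.e.\ on $\{z>t\psi_2(i)\}$. Moreover, $y\mapsto z$ is $2$-Lipschitz for the sup norm on each $[0,t]$. Since $\cH$ is Lipschitz on $\ell^\infty(S)$, Picard iteration gives a function $W$ such that $W(\cdot,i)$ is the reflection of $\int_0^\cdot\cH(i,W(t,\cdot))dt$ for every $i$. Then $\phi=W/s$ satisfies both conditions for every $s_0>0$, and we let $s_0\to0$.
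\end{proof}

Now assume \textbf{(A2)} as well. For $x\in\mathbb R$ consider the game on $\{0,\dots,N\}$ in which $N$ is made absorbing, with $r=\psi_1=\psi_2=x$ there. Let $w_x(s,i)$ be its \emph{discounted} value, so that $w_x(s,N)=x$, and put
\[
P(s)=s\,\big(w_x(s,N-1)-x\big).
\]
The next proposition is the argument of \cite{BK}.

\begin{prop}\label{finite}
For large $s$ the function $w_x(s,i)$ is smooth in $s$. It has a limit $w_x(\infty,i)$, which is $1$-Lipschitz in $x$, and $s\,\partial_sw_x(s,i)\to0$. Either $P(s)=0$ for all large $s$, or $P(s)\sim\delta s^\theta$ with $\delta\neq0$ and a rational $\theta\leq1$. If the game is additive, $\theta$ is an integer.
\end{prop}
\begin{proof}
By Proposition \ref{verif}, $w_x(s,\cdot)$ is the unique solution of a finite system of semialgebraic conditions. It is therefore a bounded semialgebraic function of $s$, and for large $s$ it is a convergent power series in $s^{-1/M}$ for some integer $M$. This gives the asymptotic statements. The Lipschitz property holds because every pay-off is $1$-Lipschitz in $x$.

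In an additive game each matrix game has a pure saddle point. So for each $s$ and $i<N$, either $w_x(s,i)$ equals $\psi_1(i)$ or $\psi_2(i)$, or
\[
w_x(s,i)=r(i,a,b)+s\sum_jq(j|i,a,b)w_x(s,j)
\]
for some $(a,b)$. There are finitely many such linear systems, each strictly diagonally dominant. By semialgebraicity one of them holds for all large $s$. Hence $w_x$ is eventually a rational function of $s$.
\end{proof}

The following alternative is the main step.

\begin{prop}\label{extend}
Assume \textbf{(A1)} and \textbf{(A2)}, and suppose that $r,\psi_1,\psi_2$ do not depend on $i$ for $i\geq N$. Let $x\in\mathbb R$, $\eps>0$ and $\kappa\in\{0,1\}$. Then, for large $s$, the function $w_x$ has an extension to $S$ which is a $5\eps$-supersolution or a $5\eps$-subsolution. If the game is additive, the same extension serves, with the same alternative, for both values of $\kappa$.
\end{prop}
\begin{proof}
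Throughout the proof $s$ is large. At the states $i<N$ every extension of $w_x$ satisfies both \eqref{super} and \eqref{sub}, by \textbf{(A2)(i)} and Proposition \ref{finite}. So only the states $N+j$, $j\geq0$, matter. We write $r(a,b),\psi_1,\psi_2$ for the data there and set
\[
\phi_j=\phi(s,N+j),\qquad p_j=s(\phi_{j-1}-\phi_j).
\]
The constraints on the extension are $\phi_0=x$ and $p_0=P(s)$. We have $\cH(N+j,s\phi)=H(p_j,p_{j+1})$, where
\[
H(p,p')=\val\big[r(a,b)+\mu(a,b)p-\lambda(a,b)p'\big].
\]
The function $H$ is semialgebraic, $\Lambda$-Lipschitz in each variable, non-decreasing in $p$ and non-increasing in $p'$. Nothing else about it will be used.

If $x\geq\psi_1$, the constant extension is a supersolution, and if $x\leq\psi_2$ it is a subsolution. So let $\psi_2<x<\psi_1$. Replacing $\phi,x,P,\psi_1,\psi_2,H(p,p')$ by $-\phi,-x,-P,-\psi_2,-\psi_1,-H(-p,-p')$ interchanges \eqref{super} and \eqref{sub}. We may therefore assume that $P(s)\geq0$. Put $P_\infty=\lim P(s)\in[0,\infty]$ and
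\[
m=\max\Big\{\psi_2,\ \sup\big\{H(p,p):0\leq p\leq P_\infty,\ p<\infty\big\}\Big\}.
\]

\noindent{\bf Step 1: the case $x<m$.} For $y<m$ with $y\leq x$ we define a function $f^y$. If $y\leq\psi_2$, let $f^y_j=y$. Otherwise choose a finite $p^*\in[0,P_\infty]$ with $H(p^*,p^*)\geq y$, and let
\[
f^y_j=\max\{y-p^*j/s,\ \psi_2\}.
\]
At an index $j\geq1$ with $f^y_j>\psi_2$ we have $p_j=p^*$, $p_{j+1}\leq p^*$ and $\cD_\kappa f^y_j\leq y$. Hence $f^y$ satisfies \eqref{sub}, with no error, at every $j\geq1$.

If $x<m$, take $\phi=f^x$. At $j=0$ we have $H(P(s),p_1)\geq H(p^*,p^*)-o(1)$, so $\phi$ is an $\eps$-subsolution. From now on $m\leq x$.

\noindent{\bf Step 2: the case $P_\infty<\infty$.} Choose $n\geq1$ with $\Lambda P_\infty/n\leq\eps$, and define $\phi$ by $p_j=P_\infty(1-j/n)_+$ for $j\geq1$. Then $H(p_j,p_{j+1})\leq m+\eps+o(1)$, while $\phi_j$ and $\cD_\kappa\phi_j$ equal $x+O(1/s)$, uniformly in $j$. So $\phi$ is a $2\eps$-supersolution.

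\noindent{\bf Step 3: a profile for the case $P_\infty=\infty$.} Now $P(s)\sim\delta s^\theta$ with $\delta>0$ and a rational $\theta\in(0,1]$. Set
\[
\gamma=1-\theta,\qquad\beta=2-1/\theta\leq1 .
\]
We look for an extension of the form $z(js^{-\gamma})$. For such a function $p_j$ is of order $s^\theta$, and $p_j-p_{j+1}$ is of order $s^{2\theta-1}=(s^\theta)^\beta$. Accordingly, for $c\geq0$ let
\[
h(c)=\lim_{p\to\infty}H(p,p-cp^\beta)\in[-\infty,\infty].
\]
The limit exists by semialgebraicity, and $h$ is non-decreasing. By the monotonicity of $H$, if $p\to\infty$ and eventually $(p-p')/p^\beta\leq c$, then $\limsup H(p,p')\leq h(c)$. If eventually $(p-p')/p^\beta\geq c$, then $\liminf H(p,p')\geq h(c)$.

We need a regularized inverse of $h$. If $\theta=1$, choose $\bar c\in(0,1)$ with $\delta(1-\bar c)/\bar c<\eps$. If $\theta<1$, choose $\bar c>0$ with $\delta^{2-\beta}/((2-\beta)\bar c)<\eps$. Define
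\[
c_*(u)=\sup\big(\{0\}\cup\{c\in[0,\bar c]:h(c)\leq u\}\big),\qquad
\Gamma(u)=\frac1\eps\int_{u+\eps}^{u+2\eps}c_*(t)\,dt .
\]
Then $\Gamma:\mathbb R\to[0,\bar c]$ is Lipschitz and non-decreasing, and $c_*(u+\eps)\leq\Gamma(u)\leq c_*(u+2\eps)$. Consequently:
\begin{itemize}
\item[(a)] if $0\leq c<\Gamma(u)$, then $h(c)\leq u+2\eps$;
\item[(b)] if $h(\bar c)>x$, $u\leq x$ and $c>\Gamma(u)$, then $h(c)\geq u$;
\item[(c)] if $h(\bar c)\leq x$, then $\Gamma(u)=\bar c$ for all $u\geq x-\eps$.
\end{itemize}

For a small parameter $\eta$ of either sign, we define functions $z,d,u$ of $\xi\geq0$ by
\[
z(0)=x,\qquad d(0)=\delta-\eta,\qquad u(\xi)=z(\xi)+\kappa\gamma\,\xi\,d(\xi),
\]
and the following equations. If $\theta=1$, then $\xi$ runs over the integers, $u=z$, and
\[
d(\xi+1)=\big(1-\Gamma(u(\xi))-\eta\big)d(\xi),\qquad z(\xi+1)=z(\xi)-d(\xi+1).
\]
In this case we also put $z(-1)=x+d(0)$. If $\theta<1$, then
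\[
d'=-\big(\Gamma(u)+\eta\big)d^\beta,\qquad z'=-d,
\]
on the maximal interval where $d>0$, and we continue the solution slightly to the left of $0$. In both cases $d>0$, and the solution depends continuously on $\eta$ on compact parts of the domain of the solution for $\eta=0$.

If $\eta\geq0$, then $d$ is non-increasing and $u$ is decreasing for $\xi\geq0$. For $\theta<1$ this follows from $u'=-(1-\kappa\gamma)d+\kappa\gamma\xi d'$. In particular $z\leq u\leq x$.

Put $\tilde\phi_j=z(js^{-\gamma})$ for $j\geq-1$, and $\tilde p_j=s(\tilde\phi_{j-1}-\tilde\phi_j)$. As $s\to\infty$, uniformly for $\xi=js^{-\gamma}\geq0$ in a compact part of the domain,
\begin{equation}\label{consist}
\cD_\kappa\tilde\phi_j=u(\xi),\qquad \tilde p_j\sim s^\theta d(\xi),\qquad
\frac{\tilde p_j-\tilde p_{j+1}}{\tilde p_j^{\,\beta}}=\Gamma(u(\xi))+\eta+o(1).
\end{equation}
For $\theta=1$ these relations are exact. For $\theta<1$ they follow from Taylor's formula, since $z$ is $C^2$. Because $d(0)=\delta-\eta$, for $\eta\neq0$ we also have
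\begin{equation}\label{start}
P(s)-\tilde p_0\ \mbox{ has the sign of $\eta$ for large $s$.}
\end{equation}
The alternative is decided by the profile with $\eta=0$.

\noindent{\bf Step 4: the profile with $\eta=0$ has $z(\xi_0)<m-\eps$ for some $\xi_0$.} First, $h(\bar c)>x$. Otherwise (c) would give $\Gamma(u)=\bar c$ as long as $z\geq x-\eps$. The total decrease of $z$ would then be at most $\delta(1-\bar c)/\bar c$ if $\theta=1$, and at most $\delta^{2-\beta}/((2-\beta)\bar c)$ if $\theta<1$. Both are less than $\eps$, contrary to $z(\xi_0)<m-\eps\leq x-\eps$.

Fix $\eta>0$ so small that still $z(\xi_0)<m-\eps$. Along any sequence with $s\to\infty$ and $js^{-\gamma}\to\xi\in[0,\xi_0]$, relation \eqref{consist} and (b) give $\liminf H(\tilde p_j,\tilde p_{j+1})\geq u(\xi)$. So for large $s$ the function $\tilde\phi$ satisfies \eqref{sub} at all $j$ with $0\leq js^{-\gamma}\leq\xi_0$. With $f=f^{m-\eps}$ from Step 1, define
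\[
\phi_j=\max\{\tilde\phi_j,f_j\}\ \mbox{ if } 0\leq js^{-\gamma}<\xi_0,\qquad \phi_j=f_j\ \mbox{ if } js^{-\gamma}\geq\xi_0 .
\]
Then $\phi_0=x>f_0$, and $\phi_{-1}=w_x(s,N-1)\geq\tilde\phi_{-1}$ by \eqref{start}. Since $\gamma<1$, we have $f_j=m-\eps+o(1)$ for $j=O(s^\gamma)$. Hence $f_j>\tilde\phi_j$ whenever $js^{-\gamma}$ lies in a fixed small neighbourhood of $\xi_0$.

It follows that $\phi$ is locally Lipschitz in $s$. It also follows that at each $j\geq0$ the function $\phi$ equals one of $\tilde\phi$, $f$ and dominates that same function at $j\pm1$. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. By the monotonicity of $H$, the function $\phi$ is therefore an $\eps$-subsolution.

\noindent{\bf Step 5: the profile with $\eta=0$ has $z\geq m-\eps$ throughout.} Then $z$ decreases to a limit $z_\infty\geq m-\eps$. Moreover $d\to0$ and $\xi d\to0$ at the right end of the domain. This follows from maximality if the domain is bounded, and otherwise from the fact that $d$ is non-increasing and summable or integrable. Thus $u\to z_\infty$.

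If $\Gamma(u)$ vanished somewhere, it would vanish from then on, so $d$ would stay constant and $z$ would tend to $-\infty$. Hence $\Gamma(y)>0$ for $y=z_\infty+\eps\geq m$.

We claim that there is $c_0\in(0,\Gamma(y)/2]$ such that
\begin{equation}\label{finish}
H(p,p')\leq y+3\eps\quad\mbox{if } 0\leq p'\leq p \mbox{ and either } p=0 \mbox{ or } p-p'\leq c_0p^\beta .
\end{equation}
By (a), this holds with $\Gamma(y)/2$ in place of $c_0$ for all $p$ above some number $p^\circ$. For $p\leq p^\circ$ we use $H(p,p')\leq m+\Lambda(p-p')$. Here $p-p'\leq\min\{p,c_0p^\beta\}$, which tends to $0$ with $c_0$, uniformly on $(0,p^\circ]$. This proves the claim.

We now change the profile beyond a point $\xi_0>0$, so that \eqref{finish} applies there. We prescribe $d$ and recover $z$ and $u$ from it as before. If $\theta=1$, let
\[
d(\xi)=d(\xi_0)(1-c_0)^{\xi-\xi_0}\qquad(\xi\geq\xi_0).
\]
Then \eqref{finish} applies to $(\tilde p_j,\tilde p_{j+1})$ for all $j\geq\xi_0$.

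If $\theta<1$, let $k=\theta/\gamma=1/(1-\beta)$ and
\[
G(t)=\int_t^{t+1}(\tau_+)^k\,d\tau,\qquad K=\sup_{t>-1}\frac{G(t)-G(t-1)}{G(t)^\beta}.
\]
The quotient is continuous, is at most $G(t)^{1-\beta}$, and tends to $k$ at infinity. So $k\leq K<\infty$. With $\sigma=c_0/K$, let
\[
d(\xi)=\big(\sigma(\xi_1-\xi)_+\big)^k\qquad(\xi\geq\xi_0),
\]
where $\xi_1>\xi_0$ is chosen to make $d$ continuous. Then $z$ is $C^1$ on $[0,\infty)$, and $z''/d^\beta=k\sigma\leq c_0$ on $(\xi_0,\xi_1)$. If $(j-1)s^{-\gamma}\geq\xi_0$, integration gives $\tilde p_j=\sigma^kG(\xi_1s^\gamma-j)$, because $\gamma(1+k)=1$. So either $\tilde p_j=0$ or $\tilde p_j-\tilde p_{j+1}\leq\sigma K\tilde p_j^{\,\beta}$, and \eqref{finish} applies to these $j$.

In both cases the total decrease of $z$ beyond $\xi_0$ is a continuous function of $d(\xi_0)$ which tends to $0$ with it. We can thus choose first $\xi_0$, and then a small $\eta<0$, so that the modified profile satisfies
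\[
u\geq z\geq z_\infty-\eps=y-2\eps\qquad\mbox{for all }\xi\geq0 .
\]
Let $\phi_j=\tilde\phi_j$ for $j\geq0$. Then $\phi_j\geq\psi_2-2\eps$ and $\cD_\kappa\phi_j=u(js^{-\gamma})$. By \eqref{start} we have $H(p_j,p_{j+1})\leq H(\tilde p_j,\tilde p_{j+1})$ for all $j\geq0$. At the indices just treated by \eqref{finish}, the right side is at most $y+3\eps\leq\cD_\kappa\phi_j+5\eps$.

For the remaining indices, consider any sequence with $s\to\infty$ and $js^{-\gamma}\to\xi\in[0,\xi_0]$. Then $\tilde p_j\to\infty$ and
\[
\limsup\frac{\tilde p_j-\tilde p_{j+1}}{\tilde p_j^{\,\beta}}\leq\max\{\Gamma(u(\xi))+\eta,\ c_0\}<\Gamma\big(\max\{u(\xi),y\}\big).
\]
For $\xi<\xi_0$ this follows from \eqref{consist}. For $\xi=\xi_0$, which occurs only if $\theta<1$, it holds because a second difference quotient is an average of $z''$. By (a),
\[
\limsup H(\tilde p_j,\tilde p_{j+1})\leq\max\{u(\xi),y\}+2\eps\leq u(\xi)+4\eps .
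\]
Hence $\phi$ is a $5\eps$-supersolution.

Finally, the construction depends on $\kappa$ only when $0<\theta<1$. By Proposition \ref{finite} this does not occur in an additive game.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \textbf{(A1)} and \textbf{(A2)}. Then for every $i\in S$ both limits
\[
\lim_{s\to\infty}v_0(s,i)\qquad\mbox{and}\qquad\lim_{s\to\infty}v_1(s,i)
\]
exist. If the game is additive, they are equal.
\end{theorem}
\begin{proof}
Replace $r,\psi_1,\psi_2$ by their limits at all states beyond a large level. This preserves the hypotheses, including additivity. By \textbf{(A2)(iii)} it changes $v_\kappa$ by an arbitrarily small amount, uniformly in $s$. Since $N$ may be increased, it suffices to prove the theorem for $i\leq N$ under the hypotheses of Proposition \ref{extend}.

Fix $\kappa$, and let $\overline v$ and $\underline v$ be the upper and lower limits of $v_\kappa(s,\cdot)$ on $\{0,\dots,N\}$. Define
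\[
X^+=\{x:\overline v\leq w_x(\infty,\cdot)\},\qquad X^-=\{x:\underline v\geq w_x(\infty,\cdot)\}.
\]
For each $x$, one alternative of Proposition \ref{extend} occurs for arbitrarily small $\eps$. So $X^+\cup X^-=\mathbb R$ by Proposition \ref{verif}. Both sets are closed, because $w_x(\infty,\cdot)$ is continuous in $x$. Neither is all of $\mathbb R$, because $w_x(\infty,N)=x$ and $v_\kappa$ is bounded. As $\mathbb R$ is connected, they have a common point $x$, and there
\[
\overline v\leq w_x(\infty,\cdot)\leq\underline v .
\]
This proves convergence. In the additive case the same argument applies with $\overline v$ the larger of the two upper limits and $\underline v$ the smaller of the two lower limits.
\end{proof}

\section{Queues with Phases}
Modulated arrivals and phase-type services require a larger state space. In this section $S=\{0,1,2,\dots\}\times E$, where $E$ is a finite set of phases, and the first coordinate is called the level. The action sets are finite and the players cannot stop. A jump is called \emph{sure} if its rate is positive for every pair of actions.

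\noindent {\bf Assumption (A3):}

\noindent {\bf (i)} A jump changes the level by at most one. There is $N\geq1$ such that, for $i\geq N$, the reward rate at $(i,e)$ and the rate of the jump from $(i,e)$ to $(i+l,e')$ do not depend on $i$.

\noindent {\bf (ii)} Every state can be reached from every other by sure jumps. The same is true of the chain on $\mathbb Z\times E$ that uses the level-independent rates everywhere.

No condition is placed on the drift, so the queue may be transient or null recurrent. By \textbf{(i)}, exit rates are bounded by some $\Lambda$, and the rates of sure jumps are bounded below by some $\eta>0$. As in Proposition \ref{verif}, $u_\alpha=\alpha^{-1}v_0(1/\alpha,\cdot)$ is the unique bounded solution of $\alpha u_\alpha=\cH(\cdot,u_\alpha)$, and $|\alpha u_\alpha|\leq\sup|r|$.

We use two elementary facts. The first is comparison on the levels $\geq N$. If $u,u'$ are bounded, $\alpha u\leq\cH(\cdot,u)$ and $\alpha u'\geq\cH(\cdot,u')$ on those levels, and $u\leq u'$ on level $N-1$, then $u\leq u'$ on those levels. This follows from the monotone contraction used in Proposition \ref{verif}.

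The second concerns the generator $\bar Q$ of the phase at a level $\geq N$, under any mixed actions. By \textbf{(ii)} its mean hitting times are bounded uniformly in those actions. Hence there is a constant $C$ with
\begin{equation}\label{osc}
\max_Ef-\min_Ef\leq C\max_E|\bar Qf|\qquad\mbox{for all } f:E\to\mathbb R.
\end{equation}
Below, $C$ denotes constants independent of $\alpha$, and $\osc_nf$ is the oscillation of $f$ over the levels $\leq n$.

\begin{prop}\label{lip}
Under \textbf{(A3)} there is a constant $C$ such that $|u_\alpha(y)-u_\alpha(y')|\leq C$ for all $\alpha>0$ and all states $y,y'$ whose levels differ by at most one.
\end{prop}
\begin{proof}
Let $M_\alpha=\osc_Nu_\alpha$. The function $(i,e)\mapsto u_\alpha(i+1,e)$ solves the same equation as $u_\alpha$ on the levels $\geq N$. By comparison, $|u_\alpha(i+1,e)-u_\alpha(i,e)|\leq M_\alpha$ for all $i$ and $e$.

Write the equation at a level $i\geq N$ with optimal mixed actions, and replace $u_\alpha(i\pm1,\cdot)$ in it by $u_\alpha(i,\cdot)$. This gives $|\bar Qu_\alpha(i,\cdot)|\leq C(1+M_\alpha)$. By \eqref{osc}, all the differences in the statement are at most $C(1+M_\alpha)$. It remains to bound $M_\alpha$.

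Suppose that $M_\alpha\to\infty$ along a sequence, and fix a state $o$ of level $0$. Along a subsequence the optimal mixed actions converge at every state, and $(u_\alpha-u_\alpha(o))/M_\alpha$ converges pointwise to a function $f$. This function grows at most linearly, $\osc_Nf=1$, and $Qf=0$, where $Q$ is the generator given by the limiting actions.

By the maximum principle and \textbf{(ii)}, the extrema of $f$ over the levels $\leq n$ are attained on level $n$. Fix $e_0\in E$. By \textbf{(ii)} there is $L\geq1$ such that, for $n\geq N+L$, each state $y$ of level $n$ leads to $(n,e_0)$ by at most $L$ sure jumps. Let $f^+$ and $f^-$ be the maximum and minimum of $f$ over the levels $\leq n+L$, and let $\rho=(\eta/2\Lambda)^L$. Applying $Qf=0$ along these paths gives
\[
f^+-f(y)\geq\rho\big(f^+-f(n,e_0)\big),\qquad f(y)-f^-\geq\rho\big(f(n,e_0)-f^-\big).
\]
Take a maximum point on level $n$ in the first inequality, a minimum point in the second, and add. We obtain $\osc_nf\leq(1-\rho)\osc_{n+L}f$. So $\osc_nf$ grows exponentially, which is a contradiction.
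\end{proof}

The rest is a vanishing discount argument of the kind used in \cite{Se}. The one-sided bound on relative values that such arguments require turns out to hold automatically, for one player or the other.

\begin{theorem}\label{phases}
Assume \textbf{(A3)}, with finite action sets and no stopping. Then the game has a uniform value, which does not depend on the initial state. Both players can guarantee it, up to any $\eps>0$, with stationary controls.
\end{theorem}
\begin{proof}
Consider the finite game on $E$ obtained from the level-independent data by ignoring the level. By \eqref{osc} its relative discounted values are bounded. Letting the discount vanish along a subsequence gives a number $g$ and a function $\chi$ of the phase alone such that $\cH(\cdot,\chi)=g$ on the levels $\geq N$.

By Proposition \ref{lip} there is a sequence $\alpha\to0$ along which $\alpha u_\alpha(o)\to x$ and $u_\alpha-u_\alpha(o)\to f$ pointwise. The function $f$ has bounded increments, and $\cH(\cdot,f)=x$ on $S$. Passing to a subsequence, and exchanging the players if necessary, we may assume that $\alpha u_\alpha(o)\geq g$ along the sequence.

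Choose $C$ so large that $\chi+C\geq0$ and that $u'=u_\alpha(o)+\chi+C$ dominates $u_\alpha$ on the levels $\leq N$. On the levels $\geq N$ we have $\alpha u'\geq g=\cH(\cdot,u')$. By comparison $u_\alpha\leq u'$ everywhere. Hence $u_\alpha\leq u_\alpha(o)+C'$ and $f\leq C'$ on $S$, for a constant $C'$.

Let player $I$ use the stationary control that is optimal in $\cH(\cdot,u_\alpha)$. By Dynkin's formula, against any control of player $II$,
\[
J_1^s\leq\alpha u_\alpha(o)+\alpha C'+\frac{2\sup|u_\alpha|}{s}.
\]
For a small fixed $\alpha$ in the sequence, this is at most $x+\eps$ for all large $s$. Let player $II$ use the stationary control that is optimal in $\cH(\cdot,f)$. From an initial state $y$, against any control of player $I$,
\[
J_1^s\geq x+\frac{f(y)-E_yf(X_s)}{s}\geq x+\frac{f(y)-C'}{s}.
\]
So $x$ is the uniform value.
\end{proof}

\section{Examples}

\noindent{\bf Example 1 (control of arrivals and service).} In the queueing game of \cite[Section 4]{PS}, player $I$ sets the service rate $\mu(i)+h(a)$ at a cost $c_1(i,a)$, and player $II$ sets the arrival rate $\lambda(i)+g(b)$ at a cost $c_2(i,b)$. Take finite action sets, and let $\lambda(i)$ and $\mu(i)$ be eventually constant, as in an M/M/$c$ queue. Cap the holding reward at some level, and let $c_1$, $c_2$ and the stopping pay-offs, paid as rates, converge as $i\to\infty$. This game is additive. By Theorem \ref{main} its discounted and finite-horizon values have a common limit, whatever the traffic intensity, and even if a player can shut off arrivals or service completely.

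\medskip
\noindent{\bf Example 2 (the two limits can differ).} Let $U=V=\{1,2\}$, $\psi_2=0$ and $\psi_1=1$. State $0$ is absorbing with reward rate $1$. At every state $i\geq2$, arrivals and services occur at rate $1$ and the reward is $0$. Only state $1$ is contested:
\begin{itemize}
\item if $a=b=1$, the chain jumps to $0$ at rate $1$ and the reward rate is $0$;
\item if $a\neq b$, the chain jumps to $2$ at rate $1$ and the reward rate is $0$;
\item if $a=b=2$, the chain does not move and the reward rate is $1$.
\end{itemize}
Assumptions \textbf{(A1)} and \textbf{(A2)} hold with $N=2$.

\begin{prop}
In this game, for every $i\geq1$,
\[
\lim_{s\to\infty}v_0(s,i)=\frac12,\qquad\lim_{s\to\infty}v_1(s,i)=\frac{\sqrt\pi}{2+\sqrt\pi}.
\]
In particular there is no uniform value at any $i\geq1$.
\end{prop}
\begin{proof}
Let $\tau$ be the hitting time of $1$ for the walk on $\mathbb Z$ that jumps up and down at rate $1$, and let $Y$ be this walk started at $0$. By the reflection principle and the local limit theorem,
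\begin{equation}\label{tail}
\mathbb P_2(\tau>t)=\mathbb P(Y_t\in\{0,1\})\sim(\pi t)^{-1/2}.
\end{equation}
For $x\in(0,1)$ put $\phi(s,0)=1$ and, for $i\geq1$,
\[
\phi(s,i)=x\,E_i[e^{-\tau/s}]\ \mbox{ if }\kappa=0,\qquad \phi(s,i)=x\,E_i[(1-\tau/s)_+]\ \mbox{ if }\kappa=1.
\]
Then $0\leq\phi\leq1$, and the backward equation gives $\cD_\kappa\phi=\cH(i,s\phi)$ for $i\neq1$. At state $1$ we have $\cD_\kappa\phi=x$ and
\[
\cH(1,s\phi)=\val\begin{pmatrix}A&-B\\-B&1\end{pmatrix}=\frac{A-B^2}{A+2B+1},
\]
where $A=(1-x)s$ and $B=s(x-\phi(s,2))$. For $\kappa=0$ and $\kappa=1$ respectively,
\[
B=x\int_0^\infty e^{-t/s}\,\mathbb P_2(\tau>t)\,dt,\qquad B=x\int_0^s\mathbb P_2(\tau>t)\,dt .
\]
By \eqref{tail}, $B\sim k_\kappa x\sqrt s$ with $k_0=1$ and $k_1=2/\sqrt\pi$. Therefore $\cH(1,s\phi)\to1-k_\kappa^2x^2/(1-x)$, and this equals $x$ when $x=1/(1+k_\kappa)$. For that $x$ and any $\eps>0$, the function $\phi$ is both an $\eps$-supersolution and an $\eps$-subsolution for large $s$. Since $\phi(s,i)\to x$ for $i\geq1$, Proposition \ref{verif} completes the proof.
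\end{proof}

Thus the convergence statements of \cite{BK} survive on a queue, while the equality of the two limits and the theorem of \cite{MN} do not. The finite-horizon limit is here transcendental, although all the data are integers.

\medskip
\noindent{\bf Example 3 (with phases the limit can fail to exist).} There are four phases, nobody can stop, and only player $II$ has a choice. The reward rate is $1$ in phase $4$ and $0$ otherwise.
\begin{itemize}
\item At $(n,1)$ she may \emph{wait}, in which case the level rises at rate $1$ and, if $n\geq1$, falls at rate $2$. Or she may \emph{switch}, in which case the only jump is to $(n,2)$, at rate $1$.
\item From $(n,2)$ with $n\geq1$ the chain jumps to $(n-1,2)$ and to $(n,3)$, each at rate $1$. The state $(0,2)$ is absorbing.
\item From $(n,3)$ with $n\geq1$ it jumps to $(n-1,3)$, and from $(0,3)$ to $(1,4)$, at rate $1$.
\item From $(n,4)$ with $n\geq1$ it jumps to $(n\pm1,4)$, and from $(0,4)$ to $(0,1)$, each at rate $1$.
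\end{itemize}
Assumption \textbf{(A3)(i)} holds, but \textbf{(A3)(ii)} does not. Switching at level $n$ costs a waiting time of order $2^n$ and carries a risk $2^{-n}$ of absorption. This trade-off is borrowed from Ziliotto's two-player counterexample \cite{Zi}; see also \cite{SV}. Here a null recurrent queue takes the place of the opponent.

\begin{prop}
Let $v(\alpha)$ be the normalized $\alpha$-discounted value at $(0,1)$. As $k\to\infty$ through the integers,
\[
v(4^{-k})\to\frac14,\qquad v(2\cdot4^{-k})\to\frac1{1+2\sqrt2}.
\]
\end{prop}
\begin{proof}
With one controller there is an optimal pure stationary control. From $(0,1)$ it matters only through the lowest level $n$ at which it switches. Never switching, or switching at level $0$, gives $0$, so let $n\geq1$.

Let $F_n$ be the expected discount factor on first reaching $(1,4)$ from $(0,1)$, counted as $0$ on absorption. Let $Z$ be the expected discount factor on reaching $(0,1)$ from $(1,4)$. The pay-off $J$ satisfies $J=F_n(1-Z)+F_nZJ$. Hence
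\[
\frac1{v(\alpha)}=1+\frac{\min_n(1/F_n-1)}{1-Z},
\]
and $1-Z\sim\sqrt\alpha$ by \eqref{tail}.

The expected discount factor on reaching level $n$ in phase $1$ is $1/f_n$, where $f_0=1$, $f_1=1+\alpha$ and
\[
f_{j+1}-f_j=2(f_j-f_{j-1})+\alpha f_j .
\]
Since $1\leq f_j\leq f_n$ for $j\leq n$, summation gives
\[
1+\alpha t_n\leq f_n\leq1+\alpha t_nf_n,\qquad\mbox{where } t_n=2^{n+1}-n-2 .
\]
From $(n,1)$ the chain reaches $(1,4)$ with probability $1-2^{-n}$. When it does, it makes $n+3$ jumps, each after a mean time of at most $1$. Therefore
\[
1-2^{-n}-\alpha(n+3)\leq f_nF_n\leq1-2^{-n}.
\]
It follows that $1/F_n-1\geq\alpha t_n+2^{-n}$ for all $n$. It also follows that
\[
1/F_n-1=\alpha2^{n+1}+2^{-n}+o(\sqrt\alpha)
\]
when $y_n=2^n\sqrt\alpha$ stays in a compact subset of $(0,\infty)$. The lower bound confines the minimizing $n$ to such a range, and so
\[
\frac1{v(\alpha)}=1+\min_n\Big(2y_n+\frac1{y_n}\Big)+o(1).
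\]
For large $k$ the minimum is $3$ if $\alpha=4^{-k}$, and $2\sqrt2$ if $\alpha=2\cdot4^{-k}$.
\end{proof}

Hence Theorem \ref{main} does not extend to queues with arbitrary phases, and the irreducibility condition cannot be dropped from Theorem \ref{phases}.

\begin{thebibliography}{99}

\bibitem{AHS} E. Altman, A. Hordijk and F. M. Spieksma, Contraction conditions for average and $\alpha$-discount optimality in countable state Markov games with unbounded rewards, Math. Oper. Res. 22, 1997, 588--618.

\bibitem{Av} Y. Averboukh, Zero-sum continuous-time Markov games with one-side stopping, arXiv:2208.03701.

\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, Math. Oper. Res. 1, 1976, 197--208.

\bibitem{BGV} J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, Math. Oper. Res. 40, 2015, 171--191.

\bibitem{BBEK} T. Br\'azdil, V. Bro\v zek, K. Etessami and A. Ku\v cera, Approximating the termination value of one-counter MDPs and stochastic games, Inform. and Comput. 222, 2013, 121--138.

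\bibitem{GR} M. K. Ghosh and K. S. Mallikarjuna Rao, Zero-sum stochastic games with stopping and control, Oper. Res. Lett. 35, 2007, 799--804.

\bibitem{GZ} X. Guo and Z. Zheng, Finite-horizon zero-sum continuous-time Markov games with one-side stopping and unbounded rates, arXiv:2612.38710.

\bibitem{GH} X. P. Guo and O. Hern\'andez-Lerma, Zero-sum games for continuous-time Markov chains with unbounded transition and average payoff rates, J. Appl. Probab. 40, 2003, 327--345.

\bibitem{KP} M. A. Krasnosel'skii and A. V. Pokrovskii, Systems with Hysteresis, Springer, Berlin, 1989.

\bibitem{LS} E. Lehrer and S. Sorin, A uniform Tauberian theorem in dynamic programming, Math. Oper. Res. 17, 1992, 303--307.

\bibitem{MN} J.-F. Mertens and A. Neyman, Stochastic games, Internat. J. Game Theory 10, 1981, 53--66.

\bibitem{Mo} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26, 1977, 347--374.

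\bibitem{PS} C. Pal and S. Saha, Continuous-time zero-sum stochastic game with stopping and control, arXiv:2006.01420.

\bibitem{RS} D. Rosenberg and S. Sorin, An operator approach to zero-sum repeated games, Israel J. Math. 121, 2001, 221--246.

\bibitem{Se} L. I. Sennott, Zero-sum stochastic games with unbounded costs: discounted and average cost cases, Z. Oper. Res. 39, 1994, 209--225.

\bibitem{SV} S. Sorin and G. Vigeral, Reversibility and oscillations in zero-sum discounted stochastic games, J. Dyn. Games 2, 2015, 103--115.

\bibitem{Vi} G. Vigeral, A zero-sum stochastic game with compact action sets and no asymptotic value, Dyn. Games Appl. 3, 2013, 172--186.

\bibitem{Zi} B. Ziliotto, Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$, Ann. Probab. 44, 2016, 1107--1133.

\bibitem{Zi2} B. Ziliotto, A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games, Math. Oper. Res. 41, 2016, 1522--1534.

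\end{thebibliography}

\end{document}
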